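# Lossless Direct Parameterizations of Dissipative Convolutional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** LipKernel, due to Pauli, Wang, Manchester and Allgöwer, builds a Lipschitz bound into a convolutional neural network (CNN) by mapping free variables to kernels that satisfy a linear matrix inequality (LMI). It reaches only some solutions of that LMI, and the LMI is only sufficient for the underlying frequency-domain inequality. We remove both losses. Replacing a constant slack matrix by a trainable 1-D filter of order $p$ gives a closed-form parameterization of 2-D layers. For $p=0$, its image is exactly the set of layers that satisfy the LMI strictly. For $p\ge4m^3r_1r_2^2$, its image is exactly the set of layers that satisfy the frequency-domain inequality strictly. Here $m$ is the number of input channels and $(r_1+1)\times(r_2+1)$ is the kernel size. The proof rests on a lossless 2-D bounded real lemma with an a priori degree bound. A second construction is lossless in every signal dimension and extends to whole networks. We also show that no LMI of any size describes these kernels in general, and that the LipKernel LMIs can overestimate the Lipschitz constant of $l$ layers with $k\times k$ kernels by the factor $k^{l/2}$.

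## 1 Introduction

CNNs are increasingly used for perception and control, where their sensitivity to input perturbations must be bounded. The Lipschitz constant measures this sensitivity, and semidefinite programming gives accurate upper bounds on it (Fazlyab et al., 2019; Pauli et al., 2024a).

To impose such a bound during training, one can use a *direct parameterization*, which maps free variables to certified weights. For fully connected networks, the parameterization of Wang and Manchester (2023) reaches all weights that satisfy the semidefinite condition. Its convolutional version works in the Fourier domain and produces kernels as large as the image. Small kernels can be obtained by rescaling (Prach and Lampert, 2022), from orthogonal convolutions (Boissin et al., 2026), or from iterative norm bounds (Delattre et al., 2023). These constructions restrict the kernel or become exact only in a limit.

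The closest work is LipKernel (Pauli et al., 2024b), which extends the 1-D construction of Pauli et al. (2023) and has been carried over to state space layers by Yoshino et al. (2026). Its main theorem generates 2-D kernels that satisfy an LMI for a Roesser model. Expressivity is lost twice: in a diagonal dominance step, and in the LMI itself.

In this work, we parameterize *all* layers that strictly satisfy the frequency-domain inequality behind the LMI. Our main result, Theorem 10, uses the same kind of operations as LipKernel and also returns standard kernels. Its size depends neither on the image nor on how close the layer is to violating the inequality. Theorem 12 and Corollary 13 treat all signal dimensions and whole networks. To our knowledge, these are the first lossless closed-form parameterizations of finite kernels in more than one dimension.

The main technical step is a degree bound for frequency-dependent storage functions (Theorem 5). Polynomial solutions of parameter-dependent LMIs are known to exist, with no a priori degree (Bliman, 2004; Bachelier et al., 2014). Contractive rational functions of two variables have finite contractive realizations (Knese, 2021; Baran et al., 2026). That result rests on a sum-of-squares theorem (Dritschel et al., 2026) which admits no degree bound (Scheiderer, 2005). For scalar polynomials, denominators restore such bounds (Hilbert, 1893; Blekherman et al., 2024). We need a matrix version with a denominator in one variable only. We derive it from a theorem of Witt (1934), whose use for sums of squares is classical (Pfister, 1967).

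Section 2 states the problem, Section 3 analyzes dissipativity, and Section 4 presents the parameterizations. Section 5 quantifies the gain over LipKernel.

**Notation:** $\mathbb S^n_{++}$ and $\mathbb D^n_{++}$ are the real symmetric and the diagonal positive definite matrices. $L=\operatorname{chol}(A)$ is upper triangular with positive diagonal and $A=L^\top L$. A variable in $\mathbb S^n_{++}$ counts as free, since it is generated by a triangular factor with exponentiated diagonal. We write $\|u\|_X^2=\sum_iu[i]^\top Xu[i]$, and $\mathbb T$ is the unit circle. For a Laurent polynomial $H=\sum_tH[t]z^t$, we set $H^*=\sum_tH[t]^*z^{-t}$ and $\|H\|_\infty=\max_{z\in\mathbb T^d}\|H(z)\|$. We call $H$ Hermitian if $H=H^*$, and real if all $H[t]$ are real. It has degree at most $h$ in a variable if the exponents of that variable lie in $[-h,h]$.

## 2 Problem Statement and Neural Networks

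### 2.1 Convolutional layers

We consider layers acting on signals over $\mathbb Z^d$,
$$
y[i]=\sigma(v[i]+b),\qquad v[i]=\sum_{0\le t\le r}K[t]\,u[i-t],\tag{1}
$$
where $K[t]\in\mathbb R^{c\times m}$, $r=(r_1,\dots,r_d)$ with all $r_j\ge1$, and $\sigma$ acts entrywise with slopes in $[0,1]$. Inputs have finite support, which models zero padding. The layer is *incrementally dissipative* with gains $X_-\in\mathbb S^m_{++}$ and $X\in\mathbb S^c_{++}$ if the differences between any two inputs and their outputs satisfy
$$
\|\Delta y\|_X\le\|\Delta u\|_{X_-}.\tag{2}
$$
Suppose each layer passes its $X$ to the next as $X_-$, starting with $R$ and ending with $Q$. Then the network is $(Q,R)$-Lipschitz, that is, $\|\Delta y\|_Q\le\|\Delta u\|_R$. The choice $Q=I$, $R=\rho^2I$ gives the Lipschitz bound $\rho$.

Let $\beta_h(\zeta)=(\zeta^h,\dots,\zeta,1)^\top$ and
$$
\Phi(z)=\beta_{r_1}(z_1)\otimes\dots\otimes\beta_{r_d}(z_d)\otimes I_m .
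$$
We arrange the kernel in a matrix $\mathbf K\in\mathbb R^{c\times\mu}$, $\mu=m\prod_j(r_j+1)$, such that $K(z):=\sum_tK[t]z^t=\mathbf K\Phi(z)$.

### 2.2 Problem statement

Fix $X_-$ and let $L_-=\operatorname{chol}(X_-)$. We denote by $\mathcal D$ the set of triples $(K,X,\Lambda)$ with $X\in\mathbb S^c_{++}$, $\Lambda\in\mathbb D^c_{++}$ and
$$
\begin{bmatrix}X_-&-K(z)^*\Lambda\\-\Lambda K(z)&2\Lambda-X\end{bmatrix}\succ0\qquad\forall z\in\mathbb T^d.\tag{3}
$$
A map is *closed-form* if it is smooth and computed by a fixed finite number of arithmetic operations, square roots and scalar exponentials. This covers matrix inverses, Cholesky factors and Lyapunov equations. It does not cover a maximization over frequencies.

**Problem 1.** Find a closed-form map from free variables *onto* $\mathcal D$.

The bias is unconstrained, and we omit it from the lists of variables.

## 3 Dissipation Analysis of Convolutional Layers

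### 3.1 The frequency-domain inequality

**Lemma 2.** *If (3) holds with $\succeq$, then (2) holds. Conversely, let $\sigma$ be the ReLU and $X$ be diagonal. If (2) holds for every bias, then (3) holds with $\succeq$ and $\Lambda=X$.*

**Proof.** By Parseval's identity, (3) gives
$$
\|\Delta u\|^2_{X_-}-\|\Delta y\|^2_X\ge2\langle\Delta y,\Lambda(\Delta v-\Delta y)\rangle .
$$
The right-hand side is nonnegative by the slope restriction. For the converse, fix two inputs and take $b$ so large that $\Delta y=\Delta v$. Thus $\|\Delta v\|_X\le\|\Delta u\|_{X_-}$ for all finitely supported $\Delta u$, so $K^*XK\preceq X_-$ on $\mathbb T^d$. A Schur complement gives the claim. ∎

We normalize the kernel by setting
$$
Y=\Lambda^{-1}(2\Lambda-X)\Lambda^{-1},\qquad\mathbf G=Y^{-1/2}\mathbf K(I\otimes L_-^{-1}),\qquad G=\mathbf G\Phi.\tag{4}
$$
Then (3) is equivalent to $Y\succ0$ and $\|G\|_\infty<1$.

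### 3.2 The Roesser LMI

For the rest of this section, $d=2$. Let $n=mr_2$ and $\Psi(z_2)=\beta_{r_2}(z_2)\otimes I_m$. We write $K=\widehat K(z_1)\Psi(z_2)$ and $G=\widehat G(z_1)\Psi(z_2)$. For an $n\times n$ matrix $P$, define
$$
\nabla P=\operatorname{blkdiag}(P,0_m)-\operatorname{blkdiag}(0_m,P),\qquad F(P)=\operatorname{blkdiag}(0_n,I_m)+\nabla P .
$$
For $z_2\in\mathbb T$, we have $\Psi^*(\nabla P)\Psi=0$ and hence $\Psi^*F(P)\Psi=I$.

The Roesser model of Pauli et al. (2024b) has two states. With $\xi=(x_2,u)$, the second is the shift register $x_2^+=E\xi$, where $E=[A_2\ B_2]=[0\ I_n]$. The first belongs to the observer form $x_1^+=A_1x_1+B_1\xi$, $v=C_1x_1+D_1\xi$ of $\widehat K$. Both $A_1$ and $A_2$ are nilpotent. Their LMI asks for $P_1,P_2\succ0$ such that the quadratic form
$$
x_1^\top P_1x_1-(x_1^+)^\top P_1x_1^++\xi^\top(\nabla P_2)\xi+u^\top X_-u-2y^\top\Lambda v+y^\top(2\Lambda-X)y\tag{5}
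$$
in $(x_1,\xi,y)$ is positive semidefinite. Let $\mathcal D_0$ be the set of triples for which it can be made positive definite.

**Lemma 3** (Kalman–Yakubovich–Popov; Rantzer, 1996). *Let $A,B,M$ be real, with $A$ Schur stable and $M$ symmetric. There is a real symmetric $P$ with $M+\operatorname{blkdiag}(P,0)-[A\ B]^\top P[A\ B]\succ0$ if and only if*
$$
\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\I\end{bmatrix}^*M\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\I\end{bmatrix}\succ0\qquad\forall\zeta\in\mathbb T .
$$

**Lemma 4.** *A triple lies in $\mathcal D_0$ if and only if $Y\succ0$ and*
$$
F(P)\succ\widehat G(z_1)^*\widehat G(z_1)\qquad\forall z_1\in\mathbb T\tag{6}
$$
*for a constant real symmetric $P$. Every triple that satisfies the nonstrict LMI lies in the closure of $\mathcal D_0$.*

**Proof.** Apply Lemma 3 with state $x_1$ and input $(\xi,y)$. Some $P_1$ makes (5) positive definite if and only if
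$$
\begin{bmatrix}\operatorname{blkdiag}(0,X_-)+\nabla P_2&-\widehat K^*\Lambda\\-\Lambda\widehat K&2\Lambda-X\end{bmatrix}\succ0\quad\text{on }\mathbb T.\tag{7}
$$
The conditions $P_i\succ0$ are automatic, since $P_i-A_i^\top P_iA_i\succ0$ and $A_i$ is nilpotent. A Schur complement and a congruence with $I\otimes L_-^{-1}$ turn (7) into (6).

Substituting $x_1=z_1(I-z_1A_1)^{-1}B_1\xi$ shows that the nonstrict LMI implies (7) with $\succeq$. The matrix in (7) is affine in $(K,X,P_2)$. It is positive definite at $K=0$, $X=\Lambda$, $P_2=\operatorname{diag}(1,\dots,r_2)\otimes X_-/(r_2+1)$. Convex combinations with this point prove the last claim. ∎

### 3.3 A lossless bounded real lemma

Condition (6) becomes exact when the storage matrix $P$ is a rational function of $z_1$ of bounded degree.

**Theorem 5.** *Let $\kappa=4m^2r_1r_2$. Then $\|G\|_\infty<1$ if and only if (6) holds with $P=\widetilde P(z_1)/s(z_1)$, where $\widetilde P$ and $s$ are real Hermitian Laurent polynomials of degree at most $\kappa$, and $s$ is scalar and positive on $\mathbb T$.*

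Besides the Riemann–Roch theorem, the proof uses two classical results.

* **Witt (1934).** Let $\tau$ be an antiholomorphic involution without fixed points on a compact connected Riemann surface, and write $a^*=\overline{a\circ\tau}$. Then some meromorphic function $\varphi$ satisfies $\varphi\varphi^*=-1$.
* **Forney (1975).** Every subspace of $\mathbb C(z)^k$ has a basis of polynomial vectors $y_i$, of degrees $\nu_i$, with the following properties. The $y_i$ are linearly independent at every $z\in\mathbb C$. The polynomial vectors of degree at most $h$ in the subspace are exactly the sums $\sum_ia_iy_i$ with polynomials $a_i$ of degree at most $h-\nu_i$.

We first treat a generic case, writing $(z,w)$ for $(z_1,z_2)$.

**Lemma 6.** *Let $H(z,w)$ be an $m\times m$ Hermitian Laurent polynomial of degree at most $(r_1,r_2)$ with $H\succ0$ on $\mathbb T^2$. Suppose that $f=\det(z^{r_1}w^{r_2}H)$ is irreducible, of degree exactly $2mr_1$ in $z$ and $2mr_2$ in $w$. Then*
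$$
s(z)H(z,w)=\Psi(w)^*\,\Xi(z)\,\Psi(w),
$$
*where $s$ and $\Xi$ are Hermitian Laurent polynomials of degrees at most $\kappa-r_1$ and $\kappa$, with $s>0$ and $\Xi\succeq0$ on $\mathbb T$.*

**Proof.** Let $\mathbb K$ be the function field of the curve $f=0$, and let $g$ be the genus of its compact Riemann surface. The polar divisors $(z)_\infty$ and $(w)_\infty$ have degrees $2mr_2$ and $2mr_1$. Since $\det H$ is Hermitian, the involution $*$ passes to $\mathbb K$, where it comes from an antiholomorphic involution $\tau$. At a fixed point of $\tau$ we would have $|z|=|w|=1$ and $\det H=0$. So there is none, and Witt's theorem gives $\varphi\in\mathbb K$ with $\varphi\varphi^*=-1$.

*Step 1: we may assume that $\varphi$ has at most $g+1$ poles.* If $\mathfrak a$ is the zero divisor of $\varphi$, then $\operatorname{div}\varphi=\mathfrak a-\tau\mathfrak a$. This identity is preserved if we add to $\mathfrak a$ an integer multiple of $\mathfrak p+\tau\mathfrak p$, for a point $\mathfrak p$. So we can arrange $\deg\mathfrak a\in\{g,g+1\}$. By Riemann–Roch, $\mathfrak a'=\mathfrak a+\operatorname{div}\psi\ge0$ for some $\psi\ne0$. We replace $\varphi$ by $\varphi\psi/\psi^*$, which satisfies the same equation and has divisor $\mathfrak a'-\tau\mathfrak a'$.

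*Step 2: the kernel of $H$ on the curve.* The entries of $\operatorname{adj}(z^{r_1}w^{r_2}H)$ have degrees at most $2(m-1)r_1$ and $2(m-1)r_2$. They are not all zero, so they are not all divisible by $f$. Hence $H$ has rank $m-1$ over $\mathbb K$. If $x\in\mathbb K^m$ spans its kernel, then $x^*$ spans its left kernel, and
$$
\operatorname{adj}H=\lambda xx^*,\qquad 0\neq\lambda\in\mathbb K .
$$
For a nonzero array $a$ over $\mathbb K$, let $\operatorname{pol}(a)=-\sum_{\mathfrak p}(\min_i\operatorname{ord}_{\mathfrak p}a_i)\,\mathfrak p$. The degree of this divisor is invariant under scalar multiples and under $*$, and it is additive on outer products. Therefore
$$
2\deg\operatorname{pol}(x)\le2(m-1)r_1\cdot2mr_2+2(m-1)r_2\cdot2mr_1,
$$
that is, $\deg\operatorname{pol}(x)\le4m(m-1)r_1r_2$.

*Step 3: a dimension count.* Consider pairs $(u,v)$ of rows in $\mathbb C(z)[w]^{1\times m}$, of degree at most $r_2$ in $w$, such that
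$$
vx=\varphi\,ux\quad\text{in }\mathbb K.\tag{8}
$$
They form a subspace of $\mathbb C(z)^{2m(r_2+1)}$. Let $(u_i,v_i)$, $i=1,\dots,\varrho$, be a Forney basis with degrees $\nu_i$.

For any polynomial rows $u,v$ of degree at most $(h,r_2)$, the function $vx-\varphi ux$ lies in the Riemann–Roch space of
$$
h(z)_\infty+r_2(w)_\infty+(\varphi)_\infty+\operatorname{pol}(x).
$$
For large $h$, the dimension of this space is at most
$$
2mr_2h+2mr_1r_2+(g+1)+4m(m-1)r_1r_2+1-g\le2mr_2h+\kappa .
$$
Counting the solutions of (8) of degree at most $h$ in $z$ gives
$$
\varrho(h+1)-\sum_i\nu_i\ge2m(r_2+1)(h+1)-2mr_2h-\kappa\ge2m(h+1)-\kappa.\tag{9}
$$
In particular, $\varrho\ge2m$.

*Step 4: the factorization.* Let $U$ and $V$ have rows $u_i$ and $v_i$, and set
$$
W=UH^{-1}U^*+VH^{-1}V^* .
$$
The image of the Laurent polynomial $W_{ij}\det H$ in $\mathbb K$ is $\lambda(u_ix)(u_jx)^*(1+\varphi\varphi^*)=0$. So it is divisible by $\det H$, and $W_{ij}$ is itself a Laurent polynomial. The exponents of $w$ in $W_{ij}\det H$ lie in $[-mr_2,mr_2]$, and $\det H$ attains both endpoints. Hence $W$ does not depend on $w$. The same comparison in $z$ shows that the exponents in row $i$ of $W$ are at most $\nu_i-r_1$.

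For fixed $z\in\mathbb T$, a nontrivial combination of the rows of $[U\ V]$ is a nonzero polynomial in $w$, so it is nonzero at some $w\in\mathbb T$. Thus $W(z)\succ0$. As $[U\ V]$ has $2m$ columns, we get $\varrho=2m$, and (9) gives $\sum_i\nu_i\le\kappa$. Now $[U\ V]$ is square and invertible on $\mathbb T^2$, so
$$
\operatorname{blkdiag}(H,H)=[U\ V]^*W^{-1}[U\ V].
$$
Write $U=\widehat U(z)\Psi(w)$, and take $s=\det W$ and $\Xi=\widehat U^*(\operatorname{adj}W)\widehat U$. The upper left block gives the required identity.

The exponents of $s$ are at most $\kappa-r_1$. Those in column $j$ of $\operatorname{adj}W$ are at most $\sum_{i\ne j}\nu_i$, those in row $j$ of $\widehat U$ are at most $\nu_j$, and those of $\widehat U^*$ are at most zero. So the exponents of $\Xi$ are at most $\kappa$. The lower bounds follow because $s$ and $\Xi$ are Hermitian. ∎

**Proof of Theorem 5.** Multiplying (6) by $\Psi^*$ and $\Psi$ gives $G^*G\prec I$.

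For the converse, we first show that the hypothesis on $f$ in Lemma 6 holds for a dense set of Hermitian $H$. Irreducibility with full degrees is a Zariski open condition on the complex coefficients of $H$. To see that it can be met, take
$$
z^{r_1}w^{r_2}H=w^{2r_2}I+\operatorname{diag}(a_1(z),\dots,a_m(z))\,\Pi ,
$$
where $\Pi$ is the permutation matrix of an $m$-cycle, each $a_i$ has degree $2r_1$, and $\prod_ia_i$ has simple roots. Then $f=w^{2mr_2}\pm\prod_ia_i$ is irreducible by Eisenstein's criterion. The Hermitian $H$ are a real form of the coefficient space, so a nonzero complex polynomial cannot vanish on an open subset of them. Density follows.

Now let $M=\operatorname{blkdiag}(0,I_m)-\widehat G^*\widehat G$, so that $\Psi^*M\Psi\succ0$ on $\mathbb T^2$. The linear map $M'\mapsto\Psi^*M'\Psi$ sends the Hermitian Laurent polynomials of degree at most $r_1$ onto those of degree at most $(r_1,r_2)$. By perturbing $M-\varepsilon I$ for small $\varepsilon>0$, we therefore find $M'\prec M$ such that Lemma 6 applies to $\Psi^*M'\Psi$.

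With $s$ and $\Xi$ from that lemma, $J=\Xi-sM'$ has degree at most $\kappa$ and satisfies $\Psi^*J\Psi=0$. This means that every diagonal of $m\times m$ blocks of $J$ sums to zero. Hence $J=\nabla\widetilde P$, where $\widetilde P$ has blocks $\widetilde P_{ij}=\sum_{k\ge0}J_{i-k,j-k}$. We obtain
$$
sM+\nabla\widetilde P=\Xi+s(M-M')\succ0\quad\text{on }\mathbb T,
$$
which is (6). Since $M$ is real, conjugating the coefficients of $s$ and $\widetilde P$ gives a second solution. The average of the two is real. ∎

### 3.4 No LMI is lossless

For fixed $s$, the condition in Theorem 5 can be written as an LMI by Lemma 3. The next result shows that the denominator must vary. A *spectrahedral shadow* is a set described by an LMI with finitely many auxiliary variables.

**Theorem 7.** *Let $c,m\ge18$ and $r_1,r_2\ge2$. Neither $\{K:\|K\|_\infty\le1\}$ nor its interior, which is the slice of $\mathcal D$ with $X_-=I$ and $X=\Lambda=I$, is a spectrahedral shadow.*

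**Proof.** The closure of a spectrahedral shadow is again one (Gouveia and Netzer, 2011), so it suffices to treat the closed set. Scheiderer (2018) proved that the nonnegative real polynomials of degree at most six in two variables do not form a spectrahedral shadow. For any real $f$ of that degree,
$$
\tilde f(\theta)=f\big(\tan\tfrac{\theta_1}2,\tan\tfrac{\theta_2}2\big)\cos^6\tfrac{\theta_1}2\,\cos^6\tfrac{\theta_2}2
$$
is a Laurent polynomial of degree at most $(3,3)$ in $z_j=e^{\mathrm i\theta_j}$. So $z_1^3z_2^3(1-\tilde f)$ is a complex $7\times7$ kernel. Identifying $\mathbb C$ with $\mathbb R^2$ makes it a real kernel with two channels. Grouping the pixels into $3\times3$ cells turns the same operator into a convolution with a $3\times3$ kernel $K_f$ and 18 channels, which we pad with zeros.

The map $f\mapsto K_f$ is affine, and $\|K_f\|_\infty=\|1-\tilde f\|_\infty$. Thus $f\ge0$ if and only if $\|K_{f/t}\|_\infty\le1$ for some $t>0$. If the closed set had an LMI description, multiplying it by $t$ and rescaling the auxiliary variables would give an LMI description of the nonnegative $f$. Here $t>0$ is expressed by $\left[\begin{smallmatrix}t&1\\1&t'\end{smallmatrix}\right]\succeq0$. This contradicts Scheiderer's theorem. ∎

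## 4 Synthesis of Dissipative Layers

We proceed in two steps. We first construct an ellipsoid that contains all sinusoidal input patches, and then generate every kernel that this ellipsoid certifies.

### 4.1 Patch bounds

We call a real symmetric $\Sigma$ a *patch bound* if $\Phi\Phi^*\preceq\Sigma$ on $\mathbb T^d$. Averaging over $\mathbb T^d$ shows that $\Sigma\succeq I$. The following lemma adapts the weight formula of Wang and Manchester (2023) and Pauli et al. (2023).

**Lemma 8.** *Let $\Sigma$ be a patch bound. For $\gamma\in\mathbb R^c$, $Z\in\mathbb R^{\mu\times c}$ and $S_0\in\mathbb S^c_{++}$, set $\Gamma=\operatorname{diag}(e^\gamma)$, $R_0=\operatorname{chol}(I+S_0+Z^\top Z)$, $V=ZR_0^{-1}$, and*
$$
\mathbf K=\sqrt2\,\Gamma^{-1}V^\top\operatorname{chol}(\Sigma^{-1})(I\otimes L_-),\qquad X=2\Gamma R_0^{-\top}S_0R_0^{-1}\Gamma,\qquad\Lambda=\Gamma^2.\tag{10}
$$
*This generates exactly the triples with $X\succ0$, $Y\succ0$ and $\mathbf G\Sigma\mathbf G^\top\prec I$. All of them lie in $\mathcal D$.*

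**Proof.** The formulas for $\Lambda$ and $\mathbf K$ define a bijection between $(\gamma,V)$ and $(\Lambda,\mathbf K)$. Put $\widetilde X=\frac12\Gamma^{-1}X\Gamma^{-1}$. By (4), the three conditions are equivalent to
$$
\widetilde X\succ0,\qquad I-\widetilde X-V^\top V\succ0 .
$$
Under (10), the second matrix equals $R_0^{-\top}R_0^{-1}$, so both hold. Conversely, given such $V$ and $\widetilde X$, take $R_0^{-1}=\operatorname{chol}(I-\widetilde X-V^\top V)$, $Z=VR_0$ and $S_0=R_0^\top\widetilde XR_0$. Then $R_0^\top R_0=I+S_0+Z^\top Z$, as required. Finally, $GG^*\preceq\mathbf G\Sigma\mathbf G^\top\prec I$. ∎

The next lemma extends the Gramian construction of Pauli et al. (2023) from shift registers to stable filters.

**Lemma 9.** *Let $\Theta(\zeta)=D+\zeta C(I-\zeta A)^{-1}B$ with real matrices and $A$ Schur stable. For real $S_1\succ0$, let $T$ solve $T-ATA^\top=BB^\top+S_1$, and set*
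$$
\Sigma=CTC^\top+DD^\top+(CTA^\top+DB^\top)S_1^{-1}(CTA^\top+DB^\top)^\top.\tag{11}
$$
*Then $\Theta\Theta^*\preceq\Sigma$ on $\mathbb T$. A real matrix $\mathbf G$ satisfies $\|\mathbf G\Theta\|_\infty<1$ if and only if $\mathbf G\Sigma\mathbf G^\top\prec I$ for some $S_1\succ0$.*

**Proof.** By a Schur complement,
$$
\begin{bmatrix}T&0\\0&\Sigma\end{bmatrix}-\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}T&0\\0&I\end{bmatrix}\begin{bmatrix}A&B\\C&D\end{bmatrix}^\top\succeq0.\tag{12}
$$
Multiply by $[\zeta C(I-\zeta A)^{-1}\ \ I]$ on the left and by its adjoint on the right. The terms in $T$ cancel, leaving $\Sigma-\Theta\Theta^*\succeq0$. This also proves the "if" part.

Suppose $\|\mathbf G\Theta\|_\infty<1$. Lemma 3, applied to the transposed system, gives a $T$ for which (12) holds strictly with $(C,D,\Sigma)$ replaced by $(\mathbf GC,\mathbf GD,I)$. Let $S_1$ be the upper left block of that matrix. Its Schur complement is $I-\mathbf G\Sigma\mathbf G^\top\succ0$. ∎

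### 4.2 2-D convolutional layers

Let $\mathcal M_p^k$ be the set of real $k\times k$ polynomials $N$ of degree at most $p$ such that $\det N$ has no zero in the closed unit disc and $N(0)$ is upper triangular with positive diagonal. We use two known facts.

* There is a closed-form map from free variables onto $\mathcal M_p^k$. For $N(0)=I$, this is the partial autocorrelation recursion of Ansley and Kohn (1986). One then multiplies on the left by a free triangular factor.
* Every real Hermitian $k\times k$ Laurent polynomial of degree at most $p$ that is positive definite on $\mathbb T$ equals $N^*N$ for some $N\in\mathcal M_p^k$. This is the real matrix Fejér–Riesz theorem (see Baran et al., 2026, Theorem A.6), combined with a QR decomposition of $N(0)$.

LipKernel solves a Lyapunov equation for the shift register with a constant slack matrix. We use the slack $N^*N/|q|^2$ instead, where $q\in\mathcal M_p^1$ and $N\in\mathcal M_p^n$ are polynomials in $z_1$. Write $N^\sharp(z_1)=z_1^pN(1/z_1)^\top$, and likewise for other polynomials of degree at most $p$. With $J_k=\left[\begin{smallmatrix}A_2^k\\0\end{smallmatrix}\right]\in\mathbb R^{(n+m)\times n}$, define
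$$
\begin{aligned}
\Upsilon&=\begin{bmatrix}qI_{n+m}&J_0N^\sharp&\cdots&J_{r_2-1}N^\sharp\end{bmatrix},\\
\Omega&=q^{-1}\,\Upsilon\begin{bmatrix}I&\Upsilon^\sharp E^\top N^{-1}\end{bmatrix},\qquad\Theta=\beta_{r_1}\otimes\Omega .
\end{aligned}\tag{13}
$$
We realize $\Theta$ by connecting shift registers for the polynomial factors with companion forms for $N^{-1}$ and $q^{-1}I$. This takes $n_\Theta=2pn+(2p+r_1)(n+m)$ states. The state matrix is block triangular and Schur stable, and all entries of the realization are closed-form in $(q,N)$.

**Theorem 10 (Main result).** *Let $d=2$ and $p\ge0$. Compute $\Theta$ by (13), $\Sigma$ by (11), and the layer by (10). This defines a closed-form map*
$$
(\gamma,Z,S_0,S_1,q,N)\mapsto(K,X,\Lambda),
$$
*with $S_1\in\mathbb S_{++}^{n_\Theta}$, $q\in\mathcal M_p^1$ and $N\in\mathcal M_p^n$. Its image has the following properties.*

1. *It is contained in $\mathcal D$ and is nondecreasing in $p$.*
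2. *For $p=0$, it equals $\mathcal D_0$.*
3. *For $p\ge4m^3r_1r_2^2$, it equals $\mathcal D$.*

**Proof.** For $z_1\in\mathbb T$, let $S=N^*N/|q|^2\succ0$ and
$$
T_2=I+\sum_{k=0}^{r_2-1}A_2^kS(A_2^\top)^k,\qquad\widetilde T=\operatorname{blkdiag}(T_2,I_m),\qquad P=T_2^{-1}.
$$
Since $A_2^{r_2}=0$ and $\sum_kA_2^kB_2B_2^\top(A_2^\top)^k=I$, the matrix $T_2$ is the unique solution of
$$
T_2-E\widetilde TE^\top=S.\tag{14}
$$
We have $\Upsilon\Upsilon^*=|q|^2\widetilde T$ and $F(P)=\widetilde T^{-1}-E^\top PE$. The Woodbury identity therefore gives
$$
\Omega\Omega^*=\widetilde T+\widetilde TE^\top S^{-1}E\widetilde T=F(P)^{-1}.\tag{15}
$$
Thus $F(P)\succ0$, and $\Psi^*F(P)\Psi=I$ implies $\Psi\Psi^*\preceq\Omega\Omega^*$. By Lemma 9,
$$
\Phi\Phi^*=\beta_{r_1}\beta_{r_1}^*\otimes\Psi\Psi^*\preceq\Theta\Theta^*\preceq\Sigma .
$$
So $\Sigma$ is a patch bound, and the image lies in $\mathcal D$ by Lemma 8.

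Note that $\mathbf G\Theta=\widehat G\Omega$. By Lemmas 8 and 9, a triple with $X,Y\succ0$ is generated with a given pair $(q,N)$ if and only if $\|\widehat G\Omega\|_\infty<1$. By (15), this is exactly (6) for the storage matrix $P$ determined by $(q,N)$. Since $\mathcal M_p^k\subseteq\mathcal M_{p+1}^k$, claim 1 follows.

Conversely, let $P$ be any Hermitian solution of (6). The leading block of $F(P)\succ0$ is $P-A_2^\top PA_2$, so $P\succ0$. With $T_2=P^{-1}$, two Schur complements turn $F(P)\succ0$ into $S\succ0$, where $S$ is now defined by (14). It remains to write $S$ as $N^*N/|q|^2$.

If $P$ is constant and real, take $q=1$ and $N=\operatorname{chol}(S)$. Since $p=0$ yields only constant $P$, claim 2 follows from Lemma 4.

For a triple in $\mathcal D$, take $P=\widetilde P/s$ from Theorem 5. Then $T_2=s\operatorname{adj}\widetilde P/\det\widetilde P$. Hence $\det\widetilde P$ and $(\det\widetilde P)S$ are real Hermitian Laurent polynomials, positive definite on $\mathbb T$, of degree at most $n\kappa=4m^3r_1r_2^2$. Their Fejér–Riesz factors are the required $q$ and $N$. This proves claim 3. ∎

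The filters $q$ and $N$ are needed only during training. At inference, the layer is the ordinary convolution (1) with its original kernel size.

### 4.3 Arbitrary dimension and whole networks

Lemma 6 is specific to two variables. For general $d$, we combine gradient certificates for polynomial positivity (Nie et al., 2006), a perturbation in the style of Hanzon and Jibetean (2003), and the Cayley–Hamilton argument of Hillar and Nie (2008).

Write $z_j=e^{\mathrm i\theta_j}$. In this subsection, the degree of $z^t$ is $\sum_j|t_j|$, and $\mathcal T_h$ is the space of real-valued trigonometric polynomials of degree at most $h$. Let $H$ be an $m\times m$ Hermitian Laurent polynomial of degree at most $h$, and put $\ell=mh+1$. For a free scalar $\alpha$ and a Laurent polynomial $M$ of degree at most $2d\ell$, set
$$
[\![M]\!]=\Big(e^{2\alpha}+(4d\ell+1)^d\sum_t\|M[t]\|_F^2\Big)^{1/2}.
$$
By Cauchy–Schwarz, $[\![M]\!]>\|M\|_\infty$. From free variables $f_k\in\mathcal T_\ell$, $s_k\in\mathcal T_{d\ell}$ and $w_{kj}\in\mathcal T_{(2d-1)\ell}$, we compute
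$$
\pi_k=f_k+\Big[\!\!\Big[f_k-s_k^2-\sum_{j=1}^dw_{kj}\,\partial_{\theta_j}f_k\Big]\!\!\Big],\qquad\delta(H)=\Big[\!\!\Big[H+\sum_{k=0}^m\pi_kH^k\Big]\!\!\Big].\tag{16}
$$

**Lemma 11.** *For all values of the free variables, $H\prec\delta(H)I$ on $\mathbb T^d$. If $H\prec0$ on $\mathbb T^d$, then the infimum of $\delta(H)$ over the free variables is zero.*

**Proof.** At a minimizer of $f_k$ the gradient vanishes, so the first bracket in (16) exceeds $s_k^2-f_k\ge-f_k$ there. Hence $\pi_k>0$ everywhere. Any positive eigenvalue $\lambda$ of $H(z)$ then satisfies $\lambda\le\lambda+\sum_k\pi_k\lambda^k<\delta(H)$. Since $\delta(H)>0$, the first claim follows.

Next, we show that every nonnegative $f^0\in\mathcal T_{\ell-1}$ is a limit of polynomials $f\in\mathcal T_\ell$ that satisfy
$$
f=s^2+\sum_jw_j\,\partial_{\theta_j}f,\qquad s\in\mathcal T_{d\ell},\quad w_j\in\mathcal T_{(2d-1)\ell}.\tag{17}
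$$
Take $f=f^0+\eta+\varepsilon\sum_j\cos\ell\theta_j$ with $\eta>d\varepsilon>0$, so that $f>0$. The polynomials $\phi_j=-\partial_{\theta_j}f/(\varepsilon\ell)$ equal $\sin\ell\theta_j$ up to terms of lower degree. Let $\mathcal I$ be the ideal that they generate in the algebra of all real-valued trigonometric polynomials.

In one variable, consider the products $\psi(\theta)\sin^a\ell\theta$ with $a\ge0$ and
$$
\psi\in\{1,\cos\theta,\sin\theta,\dots,\cos(\ell-1)\theta,\sin(\ell-1)\theta,\cos\ell\theta\}.
$$
Each positive degree occurs exactly twice, and the two leading Fourier coefficients have ratio $\pm\mathrm i$. So the products up to a given degree form a basis of the trigonometric polynomials up to that degree. This property is preserved by tensor products and by changes of lower degree. Consequently, the products $\prod_j\psi_j(\theta_j)\phi_j^{a_j}$ with $\sum_j(\deg\psi_j+a_j\ell)\le h'$ form a basis of $\mathcal T_{h'}$, for every $h'$.

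The products with $a\ne0$ span $\mathcal I$. Thus the quotient algebra by $\mathcal I$ is finite-dimensional, with representatives in $\mathcal T_{d\ell}$. Moreover, every element of $\mathcal I\cap\mathcal T_{2d\ell}$ is a combination of the $\phi_j$ with coefficients in $\mathcal T_{(2d-1)\ell}$.

The quotient does not depend on $\eta$. It is a finite product of local algebras with residue field $\mathbb R$ or $\mathbb C$. A real residue map is evaluation at a point of the torus, where $f>0$. For all but finitely many $\eta$, the complex residues of $f$ are nonzero. In each local factor, $f$ is then the square of a unit times $1+\nu$, with $\nu$ nilpotent. The binomial series for $\sqrt{1+\nu}$ terminates, so $f$ is a square modulo $\mathcal I$. This gives (17), and we let $\varepsilon,\eta\to0$.

Finally, let $H\prec0$ and write $\det(\lambda I-H)=\sum_k\chi_k\lambda^k$. The $\chi_k$ are positive and lie in $\mathcal T_{\ell-1}$. With $\omega=1/\min\chi_1$, set $f_1^0=\omega\chi_1-1$ and $f_k^0=\omega\chi_k$ for $k\ne1$. These are nonnegative, and $H+\sum_kf_k^0H^k=0$ by the Cayley–Hamilton theorem. Choose $f_k\to f_k^0$ satisfying (17), so that $\pi_k=f_k+e^\alpha$, and let $\alpha\to-\infty$. Then $\delta(H)\to0$. ∎

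**Theorem 12.** *Let $d\ge1$. For free $S\in\mathbb S^\mu_{++}$, set*
$$
\Sigma=\big(1+\delta(\Phi^*S\Phi-I)\big)S^{-1},
$$
*using $h=\sum_jr_j$ in (16). Together with (10), this is a closed-form map onto $\mathcal D$. For fixed $d$, (16) uses $O(m^{d+1}h^d)$ free variables.*

**Proof.** Lemma 11 gives $\Phi^*\Sigma^{-1}\Phi\prec I$, so $\Sigma$ is a patch bound. Conversely, take a triple in $\mathcal D$ and let $S=(1+\varepsilon)\mathbf G^\top\mathbf G+\varepsilon I$. For small $\varepsilon>0$, we have $\Phi^*S\Phi\prec I$ and $\mathbf GS^{-1}\mathbf G^\top\prec(1+\varepsilon)^{-1}I$. By Lemma 11, we can arrange $\delta<\varepsilon$. Then $\mathbf G\Sigma\mathbf G^\top\prec I$, and Lemma 8 applies. ∎

For $d=2$ and large $m$, this needs fewer variables than claim 3 of Theorem 10. However, it shrinks the kernel unless its variables nearly solve a system of polynomial identities, and it provides no storage function.

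Lemma 11 also removes the restriction to constant gains between layers. Consider $l$ layers of the form (1), the last without activation. Let $D_0=R$, $D_k=2\Lambda_k$ for $0<k<l$, and $D_l=\Lambda_l=Q$. Let $\mathcal L(z)$ be the Hermitian block tridiagonal matrix with diagonal blocks $D_0,\dots,D_l$ and subdiagonal blocks $-\Lambda_kK_k(z)$. The condition $\mathcal L\succ0$ on $\mathbb T^d$ is the frequency-domain form of the test of Fazlyab et al. (2019) with channelwise multipliers. As in Lemma 2, Parseval's identity and the slope restriction show that it makes the network $(Q,R)$-Lipschitz.

**Corollary 13.** *Let $W_1,\dots,W_l$ be free kernels of the prescribed sizes, and let $\Lambda_1,\dots,\Lambda_{l-1}$ be free positive diagonal matrices. Let $\mathcal W(z)$ be Hermitian and block tridiagonal, with zero diagonal blocks and subdiagonal blocks $W_k(z)$. Then*
$$
K_k=\frac{\Lambda_k^{-1}\operatorname{chol}(D_k)^\top\,W_k\operatorname{chol}(D_{k-1})}{1+\delta(\mathcal W-I)}
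$$
*generates exactly the networks with $\mathcal L\succ0$ on $\mathbb T^d$.*

**Proof.** The matrix $\mathcal L$ is congruent to $I-\mathcal W/(1+\delta)$, which is positive definite by Lemma 11. Conversely, if $\mathcal L\succ0$, the same congruence takes it to $I-\mathcal W_0\succ0$, with $\mathcal W_0$ of the stated form. Take $\mathcal W=(1+\varepsilon)\mathcal W_0$ with $\varepsilon>0$ so small that $\mathcal W\prec I$. Lemma 11 gives variables with $\delta<\varepsilon$. Since $\delta$ is continuous and $\delta\ge e^\alpha$, increasing $\alpha$ yields $\delta=\varepsilon$. ∎

## 5 Comparison with LipKernel

By Lemma 4, every LipKernel layer lies in the closure of the image of Theorem 10 for $p=0$. We now show that both subsequent enlargements are strict.

### 5.1 The loss from diagonal dominance

Let $M=C_1(P_1-A_1^\top P_1A_1)^{-1}C_1^\top$ and $O=2\Lambda^{-1}-M$. The construction of Pauli et al. (2024b) ensures that $\Lambda^{-1}X\Lambda^{-1}\preceq O$, and that $O$ is diagonally dominant after a positive diagonal similarity. Changing the signs of the off-diagonal entries preserves dominance, so $O\preceq2\operatorname{diag}(O)$. Their Gramian formula for $P_1^{-1}$ also gives
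$$
M\succeq C_1P_1^{-1}C_1^\top\succeq K[1,0]X_-^{-1}K[1,0]^\top .
$$
If the last matrix has diagonal entries $a_i>0$, every LipKernel layer therefore satisfies
$$
X\preceq\operatorname{diag}(4\Lambda_{ii}-2a_i\Lambda_{ii}^2)\preceq\operatorname{diag}(2/a_i).\tag{18}
$$
Now take $c=m=4$ and $X_-=\Lambda=I$, let $\Pi$ have all entries equal to $1/4$, and set
$$
K(z)=\sqrt{1.8}\,z_1(I-\Pi),\qquad X=1.8\,\Pi+0.1\,(I-\Pi).
$$
Then $\widehat G^*\widehat G=\operatorname{blkdiag}\big(0,\frac{18}{19}(I-\Pi)\big)$, so (6) holds with $P=\varepsilon\operatorname{diag}(1,\dots,r_2)\otimes I$ for small $\varepsilon>0$. This layer is generated at order $p=0$. However, $a_i=1.35$, so (18) limits LipKernel to $X\prec1.5\,I$ for this kernel, whatever multiplier it uses.

### 5.2 The loss from the Roesser LMI

The lower bound below tests the LMI on noncommuting matrices, a device familiar from structured robust control (Ball et al., 2006).

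**Theorem 14.** *Consider $k\times k$ kernels with $k\ge2$.*

1. *If $(K,X,\Lambda)\in\mathcal D$, then $(K/\sqrt k,X,\Lambda)\in\mathcal D_0$.*
2. *There is a real kernel with $2k$ channels that satisfies (3) with $\succeq$ and $X_-=X=\Lambda=I$, so that $l$ such layers form a 1-Lipschitz network. If these layers satisfy the Roesser LMIs with $R=\rho^2I$, $Q=I$, and any intermediate gains and multipliers, then $\rho\ge k^{l/2}$.*

**Proof.** For claim 1, write $\widehat G=\sum_{t=0}^{k-1}\widehat G_tz_1^t$ and $M=\sum_t\widehat G_t^\top\widehat G_t$. The matrix $\Psi^*M\Psi$ is the mean of $G^*G$ over $z_1$, so $\Psi^*M\Psi\prec I$. Lemma 3 gives a constant $P$ with $F(P)\succ M$, and $M\succeq\widehat G^*\widehat G/k$ by Cauchy–Schwarz. Now apply Lemma 4.

For claim 2, let $\omega=e^{2\pi\mathrm i/k}$ and
$$
K^{\mathbb C}(z)=k^{-1/2}\big[\omega^{-ab}z_1^bz_2^a\big]_{a,b=0}^{k-1},
$$
which is unitary on $\mathbb T^2$. Let $K$ be the real kernel obtained by identifying $\mathbb C$ with $\mathbb R^2$. A fixed unitary change of basis turns each $K[t]$ into $\operatorname{blkdiag}(K^{\mathbb C}[t],\overline{K^{\mathbb C}[t]})$. Hence $K(z)$ is unitary, and (3) holds as claimed.

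For unitary matrices $U,V$, define $K(U,V)=\sum_tK[t]\otimes U^{t_1}V^{t_2}$. Evaluating the nonstrict form of (7) at $(\xi,\widehat K\xi)$ gives
$$
\widehat K^*X\widehat K\preceq\operatorname{blkdiag}(0,X_-)+\nabla P_2\quad\text{on }\mathbb T .
$$
By the spectral theorem, we may substitute $U$ for $z_1$. We then multiply by $\Psi(V)^*$ and $\Psi(V)$, which cancels $\nabla P_2$ and leaves
$$
K(U,V)^*(X\otimes I)K(U,V)\preceq X_-\otimes I .
$$
Chaining these inequalities shows that, for all unitary pairs of a common size,
$$
\big\|K^{\mathbb C}(U_l,V_l)\cdots K^{\mathbb C}(U_1,V_1)\big\|\le\rho.\tag{19}
$$
Let $J(V)$ be the isometry with blocks $V^a/\sqrt k$, $a=0,\dots,k-1$, stacked vertically. If $UV=\omega VU$, then $K^{\mathbb C}(U,V)=\sqrt k\,J(V)J(U^*)^*$. The $k\times k$ clock and shift matrices give such a pair $(U_1,V_1)$. The pairs $(U_{j+1},V_{j+1})=(V_j^*,U_j)$ satisfy the same relation, and $J(U_{j+1}^*)^*J(V_j)=I$. The product in (19) is therefore $k^{l/2}J(V_l)J(U_1^*)^*$, which has norm $k^{l/2}$. ∎

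Thus the worst-case loss of the Roesser LMI is exactly $\sqrt k$ per layer, and it compounds with depth. For ten layers with $3\times3$ kernels, the factor is 243.

## 6 Conclusion

We have given closed-form parameterizations of all convolutional layers that strictly satisfy the frequency-domain dissipation inequality, a set that in general has no LMI description. In two dimensions, one trainable 1-D filter of explicitly bounded order suffices, and order zero already covers all strict solutions of the LipKernel LMI.

The results concern expressivity, and we report no training experiments. The orders that guarantee losslessness are large, and we do not know whether they are optimal; every smaller order in Theorem 10 still gives certified layers. Layers on the boundary of (3) are reached only as limits. For nondiagonal gains, the conservatism of describing the activation by its slope bounds remains.
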